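# When Does Online Planning Need Distributional Information? A One-Change Test for Generic Instances and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Lyu (2025) exhibit a max-min planning instance in which one change of the scenario distribution forces constant regret on every policy without distributional information. We ask which instances behave in this way, and how many changes it takes to expose them. We consider the max-min objective with finitely many scenarios and actions and with rational outcomes. As the horizon $\Gamma$ grows, the minimax regret without information converges at rate $O(1/\Gamma)$ to a limit that can be computed to any precision. Suppose the hindsight linear program has a unique optimum for every scenario mix, as it does for generic data. Then an explicit inequality decides whether the limit is zero, and one change exposes every instance with a positive limit. Without uniqueness the question is undecidable, even with two actions per scenario and fixed, large numbers of scenarios and metrics. The number of changes needed then has no computable bound. As a consequence, it is undecidable whether a finite-type online resource allocation problem with hard budgets has asymptotic competitive ratio one.

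## 1. Introduction

In online planning, a decision maker (DM) sees a scenario in each period, takes an action, and receives a vector of outcomes. The DM is judged by a concave function of the average outcome. When the scenario distributions vary over time, the offline-to-online (O2O) framework of Cheung and Lyu (2025) attains vanishing regret with the help of a simulator or of sample trajectories. Their Proposition 1 explains why such help is assumed. It gives an instance with two metrics and the max-min objective in which a single change of distribution forces regret $1/4$ on any uninformed policy.

That proposition concerns one instance. Other instances can be solved with no information at all, as Example 1 below shows. A planner who knows the outcome table would like to know which case applies before building a forecast. This leads to two questions.

*Can one tell from the outcome table whether distributional information is needed? If it is needed, does one change of distribution always reveal this?*

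We answer both questions for finite max-min instances.

1. **There is a dichotomy** (Theorem 1). The uninformed minimax regret is either $O(1/\Gamma)$ or converges to a positive constant. In the second case, finitely many changes suffice to force non-vanishing regret.
2. **For generic instances, both answers are yes** (Theorem 2). If the hindsight optimum is always unique, then either a fixed schedule for each scenario type has regret $O(1/\Gamma)$, or one change defeats every policy. An explicit inequality separates the two cases.
3. **In general, both answers are no** (Theorem 3). From any counter machine and input we construct an instance with at most two actions per scenario that needs information exactly when the machine halts. The number of changes required to expose it equals the halting time, up to constants that depend only on the machine.

The third result holds although scenarios are exogenous, actions never affect which actions are available later, and the benchmark is a linear program in the scenario counts.

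**Related literature.** Agrawal and Devanur (2015) show that no information is needed under stationary arrivals. For non-stationary resource allocation with large budgets, Ghuge et al. (2025) and Faw et al. (2026) show that one sample per period is enough. Without samples, Mannor et al. (2009) and Mannor et al. (2014) give examples in which the best value in hindsight is unattainable, and they propose weaker targets. These works do not classify the instances in which it is attainable. Mannor and Tsitsiklis (2009) prove that deciding the approachability of a polyhedron is NP-hard.

Undecidability is known for multidimensional mean-payoff games on graphs (Velner 2015) and for exact reachability in integer vector addition games (Niskanen et al. 2016). Those results use a control graph or an exact integer target. Our problem has neither: every scenario can occur in every period, and errors of size $o(\Gamma)$ are forgiven. To our knowledge, no undecidability result was known for online planning against the hindsight optimum.

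We borrow the simulation of machines by piecewise linear maps from Koiran et al. (1994) and Siegelmann and Sontag (1995). Theorem 1 is elementary, and is in the spirit of Vieille (1992) and of the competitive-ratio approximation schemes of Günther et al. (2013). The policy in Theorem 2 resembles the booking limits of Ball and Queyranne (2009).

Section 2 gives the model and the results, and Section 3 proves them. Section 4 treats hard budgets, and Section 5 records the limitations.

## 2. Model and Main Results

An *instance* $\mathcal I$ consists of a finite scenario set $\Omega$, finite action sets $\mathcal X(\omega)$, and rational outcomes $\boldsymbol f(x,\omega)\in[0,1]^K$. Let $N=\sum_\omega|\mathcal X(\omega)|$. The objective is $\phi(\boldsymbol w)=\min_k w_k$.

In period $\gamma=1,\dots,\Gamma$, the DM observes $\omega_\gamma\sim\Xi_\gamma$, drawn independently of the past, and chooses $x_\gamma\in\mathcal X(\omega_\gamma)$. A policy is non-anticipatory and may be randomized. It knows $\mathcal I$ and $\Gamma$, but nothing about $\Xi_{1:\Gamma}$.

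A *plan* for $\boldsymbol q\in\mathbb R_+^\Omega$ is a vector $\boldsymbol a\ge0$ with $\sum_xa_{\omega x}=q_\omega$ for every $\omega$. Its outcome is $\boldsymbol W(\boldsymbol a)=\sum_{\omega,x}a_{\omega x}\boldsymbol f(x,\omega)$. The hindsight linear program is

$$\mathrm{opt}(\boldsymbol q)=\max\{\phi(\boldsymbol W(\boldsymbol a)):\boldsymbol a\text{ is a plan for }\boldsymbol q\}.\tag{1}$$

The function $\mathrm{opt}$ is concave, Lipschitz, nondecreasing and positively homogeneous. Let $\boldsymbol q_\gamma$ and $\boldsymbol a_\gamma$ count the scenarios and the scenario-action pairs in the first $\gamma$ periods. Define

$$\mathrm{Reg}=\frac{\mathrm{opt}(\boldsymbol q_\Gamma)-\phi(\boldsymbol W(\boldsymbol a_\Gamma))}{\Gamma},\qquad \rho_\Gamma=\inf_{\text{policies}}\ \sup_{\Xi_{1:\Gamma}}\mathbb E[\mathrm{Reg}].$$

We call $\Gamma\cdot\mathrm{Reg}$ the *total regret*. The instance is *forecast-free* if $\rho_\Gamma\to0$, and it *needs a forecast* otherwise.

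The choice of benchmark does not affect this definition. Our benchmark $\mathbb E[\mathrm{opt}(\boldsymbol q_\Gamma)]/\Gamma$ lies between the value of the best informed policy and the fluid bound $\mathrm{opt}(\mathbb E\boldsymbol q_\Gamma)/\Gamma$, which are the benchmarks of Cheung and Lyu (2025). These two differ by $O(\sqrt{\log(2K)/\Gamma})$, as one sees by randomizing according to an optimal fluid plan and applying Hoeffding's inequality.

Let $\rho_\Gamma^s$ be the minimax regret when $\Xi_{\gamma+1}\ne\Xi_\gamma$ for at most $s$ values of $\gamma$. The *change number* $\mathrm{ch}(\mathcal I)$ is the least $s$ with $\limsup_\Gamma\rho^s_\Gamma>0$, or $\infty$ if there is none.

**THEOREM 1.** *For every instance, the limit $\rho=\lim_\Gamma\rho_\Gamma$ exists, can be computed to any given precision, and satisfies*
$$\rho-\frac{2|\Omega|}{\Gamma}\le\rho_\Gamma\le\rho+\frac N\Gamma .$$
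*If $\rho=0$, then $\mathrm{ch}(\mathcal I)=\infty$. If $\rho>0$, then $\mathrm{ch}(\mathcal I)\le2|\Omega|/\rho$.*

Let $\Delta$ be the probability simplex on $\Omega$. An instance is *regular* if (1) has a unique optimal plan $\boldsymbol a^*(\boldsymbol q)$ for every $\boldsymbol q\in\Delta$. In that case $\boldsymbol a^*$ is continuous by Berge's theorem, and we set

$$b_{\omega x}(t)=\min\{a^*_{\omega x}(\boldsymbol q):\boldsymbol q\in\Delta,\ q_\omega\ge t\}.$$

Once scenario $\omega$ has filled a fraction $t$ of the horizon, the hindsight optimum is certain to use action $x$ at least this much. Consider the condition

$$\sum_{x\in\mathcal X(\omega)}b_{\omega x}(t)\ge t\qquad\text{for all }\omega\in\Omega,\ t\in[0,1].\tag{2}$$

**THEOREM 2.** *Every instance whose outcome table lies outside a certain finite union of algebraic hypersurfaces is regular. For a regular instance, the following hold.*

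*(a) If (2) holds, a deterministic policy has $\mathrm{Reg}\le N/\Gamma$ on every sequence. Its action at the $n$th arrival of $\omega$ depends only on $\omega$, $n$ and $\Gamma$.*

*(b) If (2) fails, then $\mathrm{ch}(\mathcal I)\le1$.*

*(c) Failure of (2) has a certificate that can be checked in polynomial time. For fixed $K$ and $N$, condition (2) can be decided in polynomial time.*

**EXAMPLE 1.** In the first of two scenarios, action $y$ gives $(3/4,1/4)$ and action $z$ gives $(0,1/2)$. In the second, they give $(1/4,3/4)$ and $(1/2,0)$. The unique optimal plan has $a^*_{\omega y}(\boldsymbol q)=\min\{q_\omega,1/2\}$, as certified by the weights $(1/4,3/4)$ or $(3/4,1/4)$. So (2) holds with equality. Playing $y$ for the first $\Gamma/2$ arrivals of each scenario, and $z$ afterwards, is optimal. No fixed distribution over actions for each scenario has vanishing regret.

A *counter machine* has finitely many states and finitely many nonnegative integer counters. One state is the halting state, which leads to itself. Every other state either increments a counter and moves to a given state, or tests a counter. A test decrements the counter if it is positive, and chooses the next state according to whether it was. The input $m$ is placed in the first counter. Every recursively enumerable set is the set of inputs on which some counter machine halts (Minsky 1967).

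**THEOREM 3.** *For every counter machine there are constants $K$, $n_0$ and $C$, and an algorithm that maps each input $m$ to an instance $\mathcal I_m$ with the following properties. The instance has $K$ metrics, $n_0$ scenarios and at most two actions per scenario.*

*(a) If the machine does not halt on $m$, then $\mathcal I_m$ is forecast-free.*

*(b) If it halts after $T$ steps, then $\mathcal I_m$ needs a forecast, and*
$$T/C\le\mathrm{ch}(\mathcal I_m)+1\le C(T+1).$$

**COROLLARY 1.** *For some fixed numbers of metrics and scenarios, and at most two actions per scenario, the set of instances that need a forecast is complete among the recursively enumerable sets. In particular, it is undecidable. On this set, $\mathrm{ch}(\mathcal I)$ and $1/\rho$ are not bounded by any total computable function of the instance.*

PROOF. The set is recursively enumerable because $\rho$ can be approximated to any precision. For completeness, apply Theorem 3 to a machine whose halting set is complete. A computable bound on $\mathrm{ch}$ would give a computable bound on $T$, which would decide halting. By Theorem 1, a bound on $1/\rho$ would give a bound on $\mathrm{ch}$. ■

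## 3. Proofs

### 3.1. Proof of Theorem 1

A *fractional policy* deterministically splits each arrival among its actions. We first record how to round such a policy.

**LEMMA 1.** *(a) If $\hat{\boldsymbol a}$ and $\boldsymbol a$ are plans for the same $\boldsymbol q$ and $\hat{\boldsymbol a}\le\boldsymbol a+\boldsymbol 1$, then $\phi(\boldsymbol W(\hat{\boldsymbol a}))\ge\phi(\boldsymbol W(\boldsymbol a))-N$.*

*(b) Every fractional policy can be turned into a deterministic policy whose total regret is larger by at most $N$ on every sequence.*

PROOF. For (a), the two plans have equal sums, so $\sum(a_{\omega x}-\hat a_{\omega x})^+=\sum(\hat a_{\omega x}-a_{\omega x})^+\le N$. Since outcomes lie in $[0,1]^K$, no metric drops by more than $N$.

For (b), when $\omega$ arrives, first update the fractional counts $\boldsymbol a$. Then choose an action with $\hat a_{\omega x}<a_{\omega x}$, which exists because the fractional counts for $\omega$ now sum to one more than the actual counts. This maintains $\hat{\boldsymbol a}\le\boldsymbol a+\boldsymbol 1$, and (a) applies. ■

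Let $r_n$ be the least worst-case total regret of a fractional policy over scenario sequences of length $n$. It is the value of a finite rational linear program, and $0\le r_n\le n$.

On deterministic sequences, the expected actions of a randomized policy form a fractional policy. By concavity of $\phi$, that policy has no larger regret. Together with Lemma 1, this gives

$$r_\Gamma\le\Gamma\rho_\Gamma\le r_\Gamma+N.\tag{3}$$

**Step 1: From long horizons to short ones.** Take a fractional policy for horizon $jn$. Feed it $j$ copies of each arrival, and play the average of its $j$ responses. This gives a policy for horizon $n$, so

$$r_n/n\le r_{jn}/(jn).\tag{4}$$

Only sequences made of $n$ constant runs are used here. Hence $\rho^{n-1}_{jn}\ge r_n/n$ as well.

**Step 2: From short horizons to long ones.** Fix $n>|\Omega|$, and let $j=\lceil\Gamma/(n-|\Omega|)\rceil$. Group the arrivals of each scenario into batches of size $j$. When a batch opens, feed its scenario to the optimal fractional policy for horizon $n$, and use the response for the whole batch.

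At most $\Gamma/j+|\Omega|\le n$ batches open. Pad the short sequence to length $n$ arbitrarily. The short run, multiplied by $j$, consists of the real run and $jn-\Gamma$ fictitious periods. Removing these periods does not increase $\mathrm{opt}$, and it lowers each metric by at most $jn-\Gamma$. Therefore $r_\Gamma\le jr_n+jn-\Gamma$, and

$$\limsup_\Gamma\frac{r_\Gamma}{\Gamma}\le\frac{r_n+|\Omega|}{n-|\Omega|}.\tag{5}$$

**Step 3: Conclusion.** Taking the lower limit over $n$ in (5) shows that $r_\Gamma/\Gamma$ has a limit $\rho\le1$. Then (4) and (5) give
$$\rho n-2|\Omega|\le r_n\le\rho n,$$
where the left inequality is trivial for $n\le|\Omega|$. This shows that $\rho$ is computable, and with (3) it gives the bounds on $\rho_\Gamma$.

If $\rho=0$, then $\rho^s_\Gamma\le\rho_\Gamma\to0$ for every $s$. If $\rho>0$, then $r_n>0$ for $n=\lfloor2|\Omega|/\rho\rfloor+1$, and Step 1 gives $\mathrm{ch}(\mathcal I)\le n-1$. ■

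### 3.2. Proof of Theorem 2

**Step 1: Generic instances are regular.** Choose a set $J$ of metrics and a base action $x_\omega$ for each scenario. Choose at most $|J|$ further pairs $(x,\omega)$ with $x\ne x_\omega$. Consider the corresponding vectors $\boldsymbol f(x,\omega)-\boldsymbol f(x_\omega,\omega)$, restricted to $J$. They are linearly independent unless the outcome table is a zero of some nonzero polynomial. There are finitely many such choices. Assume that independence holds for all of them.

Fix $\boldsymbol q\in\Delta$. By the minimax theorem, some probability vector $\boldsymbol\theta$ satisfies
$$\mathrm{opt}(\boldsymbol q)=\sum_\omega q_\omega\max_x\boldsymbol\theta^\top\boldsymbol f(x,\omega).$$
Let $J$ be its support. Every optimal plan uses only maximizing actions, and has $W_k=\mathrm{opt}(\boldsymbol q)$ for $k\in J$.

Take each $x_\omega$ to be a maximizer. The differences formed with the other maximizers are orthogonal to $\boldsymbol\theta_J\ne\boldsymbol 0$. Any $|J|$ of them would span $\mathbb R^J$, so there are fewer than $|J|$, and they are independent. Thus $(W_k)_{k\in J}$ determines the optimal plan.

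**Step 2: Proving (a).** At the $n$th arrival of $\omega$, choose the first action $x$ that has so far been used fewer than $\Gamma b_{\omega x}(n/\Gamma)$ times in scenario $\omega$. One exists, because the uses sum to $n-1$, while the limits sum to at least $n$ by (2).

The final share of $\omega$ is at least $n/\Gamma$, so $b_{\omega x}(n/\Gamma)\le a^*_{\omega x}(\boldsymbol q_\Gamma/\Gamma)$. Hence $\boldsymbol a_\Gamma\le\Gamma\boldsymbol a^*(\boldsymbol q_\Gamma/\Gamma)+\boldsymbol 1$, and Lemma 1(a) applies.

**Step 3: Proving (b).** If (2) fails, there are $\omega$, $t$, and mixes $\boldsymbol q^x\in\Delta$ for $x\in\mathcal X(\omega)$, such that

$$q^x_\omega\ge t\ \text{ for all }x,\qquad\sum_xa^*_{\omega x}(\boldsymbol q^x)<t.\tag{6}$$

Necessarily $0<t<1$. Let $\boldsymbol\delta_\omega$ be the point mass at $\omega$. In environment $x$, the first $\lfloor t\Gamma\rfloor$ scenarios equal $\omega$, and the others are drawn from $(\boldsymbol q^x-t\boldsymbol\delta_\omega)/(1-t)$. Each environment has at most one change.

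Suppose that some policies have vanishing regret in all these environments. In environment $x$ we have $\boldsymbol q_\Gamma/\Gamma\to\boldsymbol q^x$ in probability. By concavity of $\phi$, every limit point of $\mathbb E\boldsymbol a_\Gamma/\Gamma$ is an optimal plan for $\boldsymbol q^x$, and so it equals $\boldsymbol a^*(\boldsymbol q^x)$.

The expected number of uses of $x$ in the first $\lfloor t\Gamma\rfloor$ periods is therefore at most $\Gamma a^*_{\omega x}(\boldsymbol q^x)+o(\Gamma)$. This number is the same in all the environments. Summing over $x$ contradicts (6).

**Step 4: Proving (c).** Write (1) in standard form, with a right-hand side that is linear in $\boldsymbol q$. Dual feasibility of a basis does not depend on $\boldsymbol q$. For each $\boldsymbol q$, some dual feasible basis is also primal feasible. On the polyhedron where a given such basis is primal feasible, $\boldsymbol a^*$ is a linear function determined by the basis.

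A certificate consists of a scenario $\omega$ and one dual feasible basis for each $x\in\mathcal X(\omega)$. Given these, (6) and the primal feasibility conditions form a linear system in $t$ and $(\boldsymbol q^x)_x$, which can be checked in polynomial time. For fixed $K$ and $N$, the number of certificates is bounded. ■

### 3.3. Proof of Theorem 3

The proof passes through a path problem. A traveler pays tolls along a path and collects a prize at its end, and can make a profit exactly when the machine halts. We then construct a planning instance in which the scenarios steer the traveler, while the DM collects the tolls and must cover the prize.

Throughout, $\|\cdot\|$ is the maximum norm, and $T=\infty$ if the machine does not halt.

#### 3.3.1. A toll problem

Encode a configuration by its state indicators and counter values, as a vector in $\mathbb R^d$. Suppose a state with indicator $e$ tests a counter $c$. Its two branches then have indicators $\min\{e,c\}$ and $e-\min\{e,c\}$. Each coordinate of the next configuration is a linear combination of such branch indicators and the current coordinates. One step of the machine is thus given by a Lipschitz, positively homogeneous map built from linear forms and minima.

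Multiply this map by a small positive rational to obtain a map $F:\mathbb R^d\to\mathbb R^d$ that is $1/4$-Lipschitz. Let $\xi\ge0$ be the initial configuration, scaled so that $\|\xi\|=1$. Let $h$ be the coordinate of the halting state. Then

$$h(F^t\xi)=0\ \text{ for }t<T,\qquad h(F^t\xi)>0\ \text{ for }t\ge T.\tag{7}$$

The traveler's position is $\boldsymbol z=(u,v,\sigma)$, with two registers $u,v\in\mathbb R^d$ and a switch $\sigma\in\mathbb R$. The *prize* is $P(\boldsymbol z)=\min\{h(u),h(v)\}$. Write $\sigma^\pm=\max\{\pm\sigma,0\}$ and $\mathrm{cl}(t,\tau)=\max\{-\tau,\min\{t,\tau\}\}$. Define

$$\tau_k=\Big(\sigma-\max\big\{\|u\|,\ \max_{l\ne k}|v_l|\big\}\Big)^+,$$

$$G_\uparrow=2\|u-Fv\|,\qquad G_\downarrow=2\min\big\{\|v-Fu\|,\ \big\|v-\|v\|\xi\big\|\big\}.$$

There is a set $\mathcal M$ of $4d+2$ *moves*. Move $\mu$ has a signed unit vector $\boldsymbol e_\mu$ as its direction, and a function $g_\mu$ given by the following table.

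| Move | $g_\mu(\boldsymbol z)$ | Charged zone |
|---|---|---|
| raise ($+$) or lower ($-$) $u_k$ | $\pm[u_k-\mathrm{cl}(u_k,\sigma^-)]$ | $\lvert u_k\rvert>\sigma^-$ |
| raise ($+$) or lower ($-$) $v_k$ | $\pm[v_k-\mathrm{cl}(v_k,\tau_k)]$ | $\lvert v_k\rvert>\tau_k$ |
| raise $\sigma$ | $\min\{\sigma^+,G_\uparrow\}$ | $0<\sigma<G_\uparrow$ |
| lower $\sigma$ | $-\min\{\sigma^+,G_\downarrow\}$ | $0<\sigma<G_\downarrow$ |

A *path* starts at $\boldsymbol 0$ and consists of segments in these directions. The *toll* of a segment in direction $\boldsymbol e_\mu$ is the increase of $g_\mu$ along it. This equals the length of the part of the segment that lies in the charged zone, so tolls are nonnegative.

Each $g_\nu$ is positively homogeneous and changes by at most $4$ under a unit step of any move.

**LEMMA 2.** *If $T<\infty$, there is a path with rational breakpoints, at most $(T+2)(d+1)$ segments, zero toll and a positive final prize. Along it, $|g_\nu|\le2$ for every $\nu$, and $P\le1$.*

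PROOF. Raise $\sigma$ to $2$, which is free because $G_\uparrow=0$ when $u=v=0$. Write $\xi$ into $v$, one coordinate at a time. Lower $\sigma$ to $-2$ and write $F\xi$ into $u$. Raise $\sigma$ to $2$ and write $F^2\xi$ into $v$. Continue until $F^{T+1}\xi$ has been written.

All register entries stay in $[-1,1]$. We have $\tau_k\ge1$ while $v$ is written and $\sigma^-=2$ while $u$ is written, so writing is free. Whenever $\sigma$ moves, the relevant quantity $G_\uparrow$ or $G_\downarrow$ is zero. At the end, the registers hold $F^T\xi$ and $F^{T+1}\xi$, so the prize is positive by (7). The bounds on $g_\nu$ and $P$ follow from $\|u\|,\|v\|\le1$ and $|\sigma|\le2$. ■

To control all other paths, we use a potential function. For $n\in\{0,1,\dots,\infty\}$, let

$$\Psi_n(u)=\sup_{0\le t\le n}\big(h(F^tu)\big)^+,$$

where $t$ ranges over finite integers. The function $\Psi_n$ is $1$-Lipschitz, positively homogeneous and nondecreasing in $n$. It satisfies

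$$0\le\Psi_n(u)\le\|u\|,\qquad\Psi_n(Fu)\le\Psi_{n+1}(u).\tag{8}$$

By (7), $\Psi_n(\xi)=0$ if $n<T$ or $n=T=\infty$. Now set

$$\Phi_{i,j}(\boldsymbol z)=\operatorname{median}\big\{\Psi_i(u),\ \Psi_j(v)-\sigma^+,\ \Psi_j(v)+\sigma^+\big\}.$$

This potential is nondecreasing in $i$ and in $j$, and it is $1$-Lipschitz along every move. It lies between $\Psi_i(u)$ and $\Psi_j(v)$, so

$$P(\boldsymbol z)\le\Phi_{i,j}(\boldsymbol z)\le\max\{\|u\|,\|v\|\}.\tag{9}$$

Call $(i,j)$ *admissible* at $\boldsymbol z$ in any of the following cases:

- (i) $i=j=T=\infty$;
- (ii) $i<j<T<\infty$ and $\|u\|\le2\|v\|$;
- (iii) $j<i<T<\infty$ and $\|v\|\le2\|u\|$.

**LEMMA 3.** *If $(i,j)$ is admissible at the endpoint of a segment, then the increase of $\Phi_{i,j}$ along the segment is at most its toll.*

PROOF. Since $\Phi_{i,j}$ is $1$-Lipschitz along the segment, it suffices to show that it does not increase on the uncharged intervals.

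*Moves of $u_k$.* An uncharged interval of positive length requires $\sigma<0$. Then $\Phi_{i,j}=\Psi_j(v)$, which is constant.

*Moves of $v_k$.* On an uncharged interval of positive length, $\tau_k>0$ and $|v_k|\le\tau_k$. Hence $\sigma\ge\max\{\|u\|,\|v\|\}\ge|\Psi_i(u)-\Psi_j(v)|$. Then $\Phi_{i,j}=\Psi_i(u)$, which is constant.

*Moves of $\sigma$.* Here $u$ and $v$ are constant. When $\sigma$ is raised, the potential increases only while $0<\sigma<\Psi_i(u)-\Psi_j(v)$. When $\sigma$ is lowered, it increases only while $0<\sigma<\Psi_j(v)-\Psi_i(u)$. It therefore remains to prove

$$\Psi_i(u)-\Psi_j(v)\le G_\uparrow,\qquad\Psi_j(v)-\Psi_i(u)\le G_\downarrow.\tag{10}$$

In cases (i) and (ii), inequality (8) gives
$$\Psi_i(u)\le\Psi_i(Fv)+\|u-Fv\|\le\Psi_j(v)+\|u-Fv\|.$$
In case (iii), we have $\|Fv\|\le\|v\|/4\le\|u\|/2$, so $\Psi_i(u)\le\|u\|\le2\|u-Fv\|$. This proves the first inequality in (10).

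Exchanging the roles of $(u,i)$ and $(v,j)$ gives $\Psi_j(v)-\Psi_i(u)\le2\|v-Fu\|$. Finally, $\Psi_j(\|v\|\xi)=0$ in all three cases, so $\Psi_j(v)\le\|v-\|v\|\xi\|$. These two bounds prove the second inequality. ■

#### 3.3.2. The planning instance

We first use signed outcomes. The DM controls accounts $Y_\nu$ for $\nu\in\mathcal M$, and two further accounts $Z$ and $O$. All accounts start at zero. The *basic scenarios* are as follows.

- For each $(\mu,\nu)\in\mathcal M^2$, there is a scenario whose two actions add $+4$ or $-4$ to $Y_\nu$. If $\mu=\nu$, the same amount is also added to $Z$.
- In scenario *offer*, the two actions add $0$ or $1$ to $O$.
- Scenario *license* has one action, which changes no account.

The scenario counts determine a position $\boldsymbol z$ and a backlog $\beta$:

$$n_\mu=\max_\nu q_{\mu\nu},\qquad\boldsymbol z=\sum_\mu n_\mu\boldsymbol e_\mu,\qquad\beta=\sum_{\mu,\nu}(n_\mu-q_{\mu\nu}).$$

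The instance will encode the following *requirements*:

$$\begin{aligned}
\pm Y_\nu+O&\ge\pm g_\nu(\boldsymbol z)-4\beta\qquad(\nu\in\mathcal M,\text{ both signs}),\\
Z+O&\ge P(\boldsymbol z)-4\beta,\\
-O&\ge-q_{\rm license}.
\end{aligned}\tag{11}$$

The first line makes $Y_\nu$ track $g_\nu$, so that $Z$ accumulates the tolls. The second line asks that the tolls cover the prize. The account $O$ relaxes both lines. If the offers arrive before the licenses, the third line keeps an online policy from using $O$, although the hindsight plan can use it.

Each left side in (11) is linear in $\boldsymbol a$. Each right side is built from linear forms in $\boldsymbol q$ by sums, negations, nonnegative multiples, maxima and minima. By the distributive laws, it can be rewritten as a maximum of minima of rational linear forms. Thus (11) is equivalent to a finite list of inequalities

$$c_\alpha(\boldsymbol a)\ge\min_{\ell\in\mathcal L_\alpha}\ell(\boldsymbol q),\qquad\alpha\in\mathcal A.\tag{12}$$

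The input $m$ enters only through the nonnegative coefficients $\xi_k$. If repeated forms are kept, the sizes of $\mathcal A$ and of the lists $\mathcal L_\alpha$ do not depend on $m$.

For each $\alpha$, introduce a *group* of metrics: one *controlled* metric $c_\alpha$, and one *exogenous* metric for each $\ell\in\mathcal L_\alpha$. Under a basic scenario and an action, the outcome in each metric is the corresponding coefficient of its linear form. Also add a scenario *exit $\alpha$*, with one action. It gives $0$ to the metrics in group $\alpha$ and $1$ to all other metrics.

Let $B\ge1$ be an integer bounding the absolute values of all outcomes. The instance $\mathcal I_m$ is obtained by replacing each outcome $f$ with $1/2+f/(2B)$. This divides regret by $2B$, so we work with the signed outcomes. The numbers of metrics and scenarios do not depend on $m$.

We say that a plan meets the requirements *up to $E\ge0$* if they hold after $E$ is added to each left side. This has the same meaning for (11) and for (12).

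**LEMMA 4.** *(a) If the final plan of a run meets the requirements up to $E$, then its total regret is at most $E$.*

*(b) Suppose the first $\gamma\le\Gamma/(2B+1)$ scenarios are basic, and some plan for $\boldsymbol q_\gamma$ meets the requirements exactly. If all later scenarios are exit $\alpha$, then the total regret is at least*
$$\min_{\ell\in\mathcal L_\alpha}\ell(\boldsymbol q_\gamma)-c_\alpha(\boldsymbol a_\gamma).$$

PROOF. (a) Exogenous metrics do not depend on the actions, so $\mathrm{opt}$ is at most their minimum. Exit scenarios add equal amounts within each group. By (12), every controlled metric is at least the smallest exogenous metric of its group, minus $E$.

(b) After $\gamma$ periods, every metric of any plan lies in $[-B\gamma,B\gamma]$. The exits raise the metrics outside group $\alpha$ by at least $2B\gamma$, so the minimum is attained within that group. The plan that meets the requirements has value $\min_{\ell\in\mathcal L_\alpha}\ell(\boldsymbol q_\gamma)$. The DM's value is at most $c_\alpha(\boldsymbol a_\gamma)$. ■

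#### 3.3.3. A halting machine forces regret

Let $T<\infty$. Take the path of Lemma 2, with $S\le(T+2)(d+1)$ segments and final prize $p>0$. Scale it by an integer $\lambda$ that makes all segment lengths integers. By homogeneity, the scaled path has zero toll and prize $\lambda p$.

**Step 1: The scenario sequences.** Begin with $2\lambda$ offers, followed by $2\lambda$ licenses. Then treat the segments in order. For a segment of move $\mu$ and length $n$, play scenario $(\mu,\nu)$ for $n$ periods, for each $\nu\in\mathcal M$ in turn.

Place a *checkpoint* after the offers and after each segment. At every checkpoint, $\beta=0$ and $\boldsymbol z$ is the corresponding point of the scaled path. Choose $\lambda$ as large as possible subject to this sequence having length at most $\Gamma/(2B+1)$. Then $\lambda=\Omega(\Gamma)$ for the fixed instance.

A *test sequence* follows this sequence up to a checkpoint, and then repeats one exit scenario until period $\Gamma$. It has at most $S(4d+2)+3$ constant runs.

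At each checkpoint, some plan meets the requirements exactly. Split every scenario $(\mu,\nu)$ equally between its actions, so that $Y_\nu=Z=0$. Take $O=0$ at the first checkpoint and $O=2\lambda$ at the later ones. The bounds in Lemma 2 then give (11).

**Step 2: Bounding the regret from below.** Suppose a policy has expected total regret at most $E$ on every test sequence. Its behavior up to a checkpoint does not depend on the continuation. By Lemma 4(b) and linearity, its expected plan meets the requirements up to $E$ at every checkpoint. Write $\bar Y_\nu$, $\bar Z$ and $\bar O$ for the expected accounts.

No license has arrived by the first checkpoint, so $\bar O\le E$ there. No offer arrives afterwards. Hence

$$|\bar Y_\nu-g_\nu(\boldsymbol z)|\le2E$$

at every checkpoint and for every $\nu$.

During a segment of move $\mu$, the accounts $Z$ and $Y_\mu$ change by the same amount. The function $g_\mu$ has equal values at the two ends of the segment, since the toll is zero. So $\bar Z$ increases by at most $4E$ per segment. At the last checkpoint, the second line of (11) gives

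$$\lambda p\le\bar Z+2E\le(4S+2)E.$$

Thus $E=\Omega(\Gamma)$. The instance needs a forecast, and

$$\mathrm{ch}(\mathcal I_m)+1\le(T+2)(d+1)(4d+2)+3.\tag{13}$$

#### 3.3.4. A policy that succeeds unless the machine halts early

**Step 1: The policy.** In each period, at most one $n_\mu$ increases, and it increases by one. So the positions $\boldsymbol z_0=\boldsymbol 0,\boldsymbol z_1,\dots,\boldsymbol z_\Gamma$ form a path. When $n_\mu$ increases to $n$ in period $\gamma$, the DM records

$$\delta_{\mu\nu n}=g_\nu(\boldsymbol z_\gamma)-g_\nu(\boldsymbol z_{\gamma-1})\in[-4,4]\qquad\text{for every }\nu.$$

At the $n$th arrival of $(\mu,\nu)$ we have $n_\mu\ge n$, so $\delta_{\mu\nu n}$ is known. The DM splits this arrival between the two actions so as to add exactly $\delta_{\mu\nu n}$ to $Y_\nu$. The DM always keeps $O=0$. This defines a fractional policy.

Let $\mathrm{Toll}$ be the total toll of the path. At the end of the horizon,

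$$g_\nu(\boldsymbol z_\Gamma)=\sum_\mu\sum_{n\le n_\mu}\delta_{\mu\nu n},\qquad\mathrm{Toll}=\sum_\mu\sum_{n\le n_\mu}\delta_{\mu\mu n}.$$

The accounts $Y_\nu$ and $Z$ equal these sums, each with at most $\beta$ terms omitted. Hence $|Y_\nu-g_\nu(\boldsymbol z_\Gamma)|\le4\beta$ and $Z\ge\mathrm{Toll}-4\beta$. By Lemma 4(a),

$$\text{total regret}\le\big(P(\boldsymbol z_\Gamma)-\mathrm{Toll}\big)^+.\tag{14}$$

**Step 2: The machine does not halt.** The pair $(\infty,\infty)$ is admissible everywhere. Lemma 3 and (9) give
$$\mathrm{Toll}\ge\Phi_{\infty,\infty}(\boldsymbol z_\Gamma)\ge P(\boldsymbol z_\Gamma).$$
So the fractional policy has zero regret on every sequence. Lemma 1(b) now proves part (a) of the theorem.

**Step 3: The machine halts late.** Let $T<\infty$, and suppose the distribution changes at most $s$ times. Let $\bar{\boldsymbol z}_\gamma=(\bar u_\gamma,\bar v_\gamma,\bar\sigma_\gamma)$ be the position computed from the expected counts $\mathbb E\boldsymbol q_\gamma$. Set
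$$D=\max_\gamma\|\boldsymbol z_\gamma-\bar{\boldsymbol z}_\gamma\|.$$
Each coordinate of the position is a difference of two maxima of counts. Hence $D\le2\max_\gamma\|\boldsymbol q_\gamma-\mathbb E\boldsymbol q_\gamma\|$, and Doob's inequality gives $\mathbb ED\le2\sqrt{|\Omega|\Gamma}$.

Between changes, $\mathbb E\boldsymbol q_\gamma$ is affine in $\gamma$. The difference $\|\bar u_\gamma\|-\|\bar v_\gamma\|$ is a piecewise linear function of $\mathbb E\boldsymbol q_\gamma$, and this function depends only on $d$. So, for a constant $C_0$ depending only on $d$, the horizon splits into at most $C_0(s+1)$ intervals of two kinds. On an interval of the first kind, $\|\bar u_\gamma\|\le\|\bar v_\gamma\|$ throughout. On an interval of the second kind, the reverse inequality holds throughout.

Assume that $T>C_0(s+1)$, taking $C_0$ to be an integer. On the $l$th interval, use the index pair

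$$(i,j)=\begin{cases}(T-l-1,\ T-l)&\text{if it is of the first kind},\\(T-l,\ T-l-1)&\text{if it is of the second kind}.\end{cases}$$

These indices are nonnegative, and neither index increases from one interval to the next.

Let $\gamma_0$ be the last time at which $\max\{\|u_\gamma\|,\|v_\gamma\|\}\le4D$. Such a time exists, since $\boldsymbol z_0=\boldsymbol 0$. We claim that the chosen pair is admissible at $\boldsymbol z_\gamma$ for every $\gamma>\gamma_0$.

Indeed, on an interval of the first kind, $\|u_\gamma\|\le\|v_\gamma\|+2D$. If $\|u_\gamma\|>2\|v_\gamma\|$, both norms would be below $4D$, contradicting the choice of $\gamma_0$. The second kind is symmetric.

After time $\gamma_0$, Lemma 3 shows that each step increases the potential by at most its toll. Changing the indices cannot increase the potential, and the earlier tolls are nonnegative. By (9), the potential is at most $4D$ at time $\gamma_0$ and at least $P(\boldsymbol z_\Gamma)$ at the end. Therefore

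$$P(\boldsymbol z_\Gamma)\le\mathrm{Toll}+4D.$$

By (14) and Lemma 1(b), $\rho^s_\Gamma=O(\Gamma^{-1/2})$ whenever $T>C_0(s+1)$. It follows that $T\le C_0(\mathrm{ch}(\mathcal I_m)+1)$. Together with (13), this proves part (b). ■

## 4. Extension to Resource Allocation with Hard Budgets

In online resource allocation, each request type has finitely many options, one of which is rejection. Each option has a nonnegative rational reward and a nonnegative rational consumption vector. Every resource has budget $\Gamma$, which may never be exceeded. The *competitive ratio* of a policy is the worst-case ratio of its expected reward to the hindsight optimum, over sequences of $\Gamma$ requests.

**COROLLARY 2.** *For some fixed numbers of resources and request types, and at most five options per request, it is undecidable whether the best competitive ratio tends to one as $\Gamma\to\infty$.*

PROOF. Take $\mathcal I_m$, with outcomes in $[0,1]^K$, and introduce one resource for each metric. Besides rejection, request $\omega$ has options $(x,\epsilon)$ with $x\in\mathcal X(\omega)$ and $\epsilon\in\{0,1\}$. Option $(x,\epsilon)$ earns $2+\epsilon$ and consumes $1-f_k(x,\omega)+\epsilon$ units of resource $k$.

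Given a planning policy with cumulative outcomes $\boldsymbol W_\gamma$, accept every request with the planned action and with
$$\epsilon_\gamma=\lfloor\phi(\boldsymbol W_\gamma)\rfloor-\lfloor\phi(\boldsymbol W_{\gamma-1})\rfloor\in\{0,1\}.$$
Resource $k$ is consumed in the total amount $\Gamma-W_{\Gamma,k}+\lfloor\phi(\boldsymbol W_\Gamma)\rfloor\le\Gamma$. The reward is $2\Gamma+\lfloor\phi(\boldsymbol W_\Gamma)\rfloor$.

Conversely, given an allocation policy, replace its rejections by arbitrary actions to obtain a planning policy. If there are $R$ rejections, the budgets imply $\sum_\gamma\epsilon_\gamma\le R+\phi(\boldsymbol W_\Gamma)$. The allocation reward is thus at most
$$2(\Gamma-R)+R+\phi(\boldsymbol W_\Gamma)\le2\Gamma+\phi(\boldsymbol W_\Gamma).$$

Both conversions also apply in hindsight. With the rounding of Lemma 1, they place the hindsight allocation optimum within $N+1$ of $2\Gamma+\mathrm{opt}(\boldsymbol q_\Gamma)$. That optimum lies between $2\Gamma$ and $3\Gamma$. Hence the best competitive ratio tends to one exactly when $\mathcal I_m$ is forecast-free, and Theorem 3 applies. ■

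## 5. Concluding Remarks

For regular max-min instances, the pattern in Proposition 1 of Cheung and Lyu (2025) is the only obstruction to planning without information: a run of one scenario is followed by one of several stationary continuations. When the hindsight optimum has ties, an instance can withstand any prescribed number of changes and still need a forecast.

The undecidability concerns whether $\rho$ is exactly zero. By Theorem 1, $\rho$ can always be approximated, and instances with a large change number have a small $\rho$. The numbers of metrics and scenarios in our construction are very large, and we have not tried to reduce them. The smallest $K$ for which the question is undecidable remains open.
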